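# Minimax Classification With Imprecise Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imprecise hidden Markov models (iHMMs) are meant to classify sequences reliably, suspending judgment only when the evidence is insufficient. The usual classifier compares lower and upper likelihoods, and it can abstain almost always on models that are easy to tell apart. We determine how closely an efficient classifier can approach the minimax one under strong independence. Fix the numbers of states, symbols, classes and extreme points per credal set, and let probabilities have $O(\log T)$ bits, where $T$ is the sequence length. For any loss function, we give a polynomial-time classifier whose worst-case risk is within a factor $2^{O(T\log\log T/\log T)}$ of the optimum. It thus attains the optimal error exponent, with no assumption of homogeneity, positivity or mixing. This is nearly tight already for two non-homogeneous models with two states and four symbols. A factor $2^{T^{1-\delta}}$ would imply NP = RP, and a factor $2^{T/(\log T)^c}$, for some constant $c$, would refute the randomized exponential time hypothesis. If parameters may instead react to the past, the problem has a fully polynomial-time approximation scheme for the same fixed dimensions. Finally, it is undecidable whether long sequences can tell a given positive stationary HMM from a fixed one-state iHMM.

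*Keywords:* hidden Markov models, imprecise probability, credal classification, robust hypothesis testing, computational complexity.

## 1. Introduction

A standard way to classify sequences is to fit one hidden Markov model (HMM) per class and select the model of highest likelihood [1]. With known parameters and equally likely classes, this rule minimizes the probability of error, and it runs in polynomial time.

When data are scarce, each local distribution can be replaced by a *credal set*, a closed convex set of distributions. The result is an *imprecise hidden Markov model* (iHMM). Mauá, Antonucci and de Campos [2] showed that lower and upper likelihoods of an iHMM can be computed in polynomial time under strong independence. They proposed to discard a class when its upper likelihood is below the lower likelihood of another class. Their aim was a classifier that is reliable, efficient, and indeterminate only when the data cannot support a decision.

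This paper asks whether that aim can be met. Our benchmark is the *minimax classifier*, which minimizes the worst-case expected loss over all parameters allowed by the models. The loss may charge for abstention as well as for errors. Likelihood bounds do not suffice to approach this benchmark, because two models can have identical bounds on every sequence and still be exponentially well separated (Example 2).

We obtain the following results for sequences of length $T$. In the two algorithmic results, the numbers of states, symbols, classes and extreme points per credal set are fixed.

- **The optimal error exponent is attainable in polynomial time** (Theorem 3). If probabilities have $T^{o(1)}$ bits, a polynomial-time classifier comes within a factor $2^{o(T)}$ of the minimax risk, for any loss. With $O(\log T)$ bits the factor is $2^{O(T\log\log T/\log T)}$.
- **Little more is attainable** (Theorem 4). Consider two non-homogeneous models with two states, four symbols, precise transitions and positive probabilities. Unless NP = RP, no efficient classifier achieves a factor $2^{T^{1-\delta}}$. Nor can it guarantee risk $1/3$ when risk $2^{-T^{1/4}}$ is possible. Under the randomized exponential time hypothesis (ETH), it cannot achieve a factor $2^{T/(\log T)^c}$, for an absolute constant $c$.
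- **The obstacle is strong independence** (Theorem 1). If the parameters may depend on past states and observations, the likelihood bounds are unchanged, but minimax classification has a fully polynomial-time approximation scheme.
- **Eventual distinguishability is undecidable** (Theorem 5). This holds even when one model is a fixed imprecise three-sided die and the other is a positive stationary HMM.

Under randomized ETH, the first two results identify the best polynomial-time approximation factor as $2^{T/(\log T)^{\Theta(1)}}$, for $O(\log T)$-bit probabilities and at least two states and four symbols.

After discussing related work (Section 2), we define iHMMs (Section 3) and minimax classification (Section 4). We solve the problem for adaptive parameters (Section 5) and transfer the solution to strong independence (Section 6). The lower bound (Section 7), undecidability (Section 8) and conclusions (Section 9) follow.

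## 2. Related Work

Classifiers based on iHMMs were developed in [2, 3], and losses for set-valued predictions in [4]. Complexity results for credal networks mostly concern bounds on a given query. Under strong independence, such bounds are exactly computable in binary polytrees [5] and NP-hard in trees with a ternary variable [6]. They have a fully polynomial-time approximation scheme when treewidth and cardinalities are bounded [7]. Under epistemic irrelevance, single-variable queries in trees are tractable [8]. Minimax classification is a different kind of problem, since it couples all observation sequences through a common worst-case parameter choice.

Huber and Strassen [9] showed that a likelihood ratio test is minimax between two memoryless models given by 2-alternating capacities. This covers two one-state iHMMs with interval-valued probabilities and zero–one loss. Our lower bound shows that a second hidden state already rules out an efficient counterpart, unless NP = RP.

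Error exponents for memoryless arbitrarily varying sources were found by Fu and Shen [10]. Brandão et al. [11] proved that an adaptive adversary does not worsen the exponents of a test between two convex sets of distributions. Theorem 2 is a finite-length statement in that spirit, allowing hidden states, several classes and arbitrary losses. Fauß et al. [12] give sufficient conditions for minimax sequential tests under Markov assumptions. Computational obstacles to robust classification, in a learning setting, appear in [13].

For precise HMMs, distinguishability from one long sequence is decidable in polynomial time [14, 15]. Comparing their total variation distance with a threshold is undecidable [16]. For labelled Markov decision processes, it is undecidable whether some history-dependent strategy reproduces a given labelled Markov chain [17], and memoryless strategies are treated in [18]. In Theorem 5 the imprecise model is fixed, has one state and does not react to the past.

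Several of our tools are borrowed. Rounding vectors on a geometric grid follows [7, 19], and the proof of Theorem 2 is a variant of the method of types. Lemma 1 is a rank-three version of the hardness of membership in the correlation polytope [20, 21], and it hides a colouring by a random permutation as in [22]. Solving an NP-complete problem with a procedure that selects one of two instances is due to Selman [23]. Turning signed matrices into stochastic ones with a dominant rank-one term goes back to Turakainen [24].

## 3. Imprecise Hidden Markov Models

We use the notation of [2]. The state variables $Q_1,\dots,Q_T$ take $N$ values, and the manifest variables $O_1,\dots,O_T$ take $M$ values. Logarithms are in base 2, except for $\ln$ and in the Kullback–Leibler divergence KL.

**Definition 1.** An iHMM $\Lambda$ consists of credal sets $A_t^i$ for $Q_t$ given $Q_{t-1}=i$, and $B_t^i$ for $O_t$ given $Q_t=i$. By convention $Q_0=1$, and every $A_1^i$ is the initial credal set. The model is *homogeneous* if $B_t^i$, and $A_t^i$ for $t\ge2$, do not depend on $t$.

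A *compatible HMM* selects one distribution $a_t^i\in A_t^i$ and one distribution $b_t^i\in B_t^i$ for each $t$ and $i$. It assigns to $o=o_{1:T}$ the probability
$$
P(o)=\sum_{q_{1:T}}\prod_{t=1}^T a_t^{q_{t-1}}(q_t)\,b_t^{q_t}(o_t).
$$
The selections may vary with time even in a homogeneous model. Under strong independence, the observations are described by the convex hull $\mathcal P(\Lambda)$ of these distributions. The lower and upper likelihoods of $o$ are the minimum and maximum of $P(o)$ over $\mathcal P(\Lambda)$.

The input lists the extreme points of every credal set for every time step. Each set has at most $V$ extreme points. Their entries are rationals whose numerators and denominators have at most $b\ge2$ bits. For interval-valued probabilities, $V$ is bounded in terms of $N$ and $M$.

## 4. Classification

We are given iHMMs $\Lambda_1,\dots,\Lambda_K$, a finite set $\mathcal D$ of decisions, and a rational loss $L:\mathcal D\times\{1,\dots,K\}\to[0,1]$. Class priors can be absorbed into $L$. A *classifier* $\varphi$ maps each sequence $o$ to a distribution $\varphi(\cdot|o)$ on $\mathcal D$.

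**Definition 2.** The *risk* of $\varphi$ and the *minimax risk* are
$$
R(\varphi)=\sum_{k=1}^K\ \max_{P\in\mathcal P(\Lambda_k)}\sum_{o,d}P(o)\,\varphi(d|o)\,L(d,k),
\qquad R^*=\min_\varphi R(\varphi).
$$

For credal classification, $\mathcal D$ consists of the nonempty sets of classes, and $L$ can be one minus a utility-discounted accuracy [4]. For two classes and *zero–one loss*, $R(\varphi)$ is the sum of the two worst-case error probabilities, so guessing has risk 1.

The expected loss is bilinear in $\varphi$ and $(P_1,\dots,P_K)$. The minimax theorem therefore gives
$$
R^*=\max_{P_k\in\mathcal P(\Lambda_k)}\ \sum_o f\big(P_1(o),\dots,P_K(o)\big),
\qquad f(p)=\min_{d}\sum_k L(d,k)\,p_k. \tag{1}
$$
The function $f$ is nonnegative, nondecreasing and positively homogeneous.

Two one-state examples show that likelihood bounds do not solve this problem.

**Example 1.** Take two coins whose probabilities of heads lie in $[0.3,0.45]$ and $[0.55,0.7]$. The first dominates the second on a sequence with $j$ heads exactly when $0.3^j0.55^{T-j}>0.7^j0.45^{T-j}$. This requires $j/T<0.2$. Symmetrically, the second dominates only if $j/T>0.8$. The classifier of [2] thus abstains with probability tending to one under every compatible HMM, while a majority vote has exponentially small error.

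**Example 2.** Take six symbols and require $0.05\le p(c)\le0.3$ for each symbol $c$. Add the constraint $p(1)+p(2)+p(3)=0.6$ for $\Lambda_1$, and $p(1)+p(2)+p(3)=0.4$ for $\Lambda_2$. In both models, every sequence has lower likelihood $0.05^T$ and upper likelihood $0.3^T$. Any rule based on these bounds has zero–one risk 1. Counting the symbols in $\{1,2,3\}$ gives risk at most $2e^{-T/50}$, by Hoeffding's inequality.

## 5. Adaptive Parameters

We first give nature more freedom. Cut the time axis into $m=\lceil T/n\rceil$ consecutive blocks of length at most $n$. Let $w_r$ be the word emitted in block $r$, and let $s_r$ be the last state of that block, with $s_0=1$.

Each selection of local distributions of $\Lambda_k$ in block $r$ defines a distribution of $(w_r,s_r)$ given $s_{r-1}=i$. Let $G_r^k(i)$ be the convex hull of these distributions, whose members we call *kernels*. By multilinearity, $G_r^k(i)$ is generated by the at most $V^{2Nn}$ selections of extreme points. The positive entries of these generators are at least $2^{-2nb}$. Their average $g^\circ\in G_r^k(i)$ therefore satisfies
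$$
g^\circ(w,j)\ge 2^{1-h}\quad\text{whenever } g(w,j)>0\text{ for some }g\in G_r^k(i), \tag{2}
$$
where $h=\lceil 2n(b+N\log V)\rceil+1$.

**Definition 3.** A distribution of $(w_r,s_r)_{r\le m}$ is *$n$-adaptive* for $\Lambda_k$ if, for every $r$, the distribution of $(w_r,s_r)$ given all earlier words and end states belongs to $G_r^k(s_{r-1})$. The marginals of such distributions on the observations form the set $\mathcal P_n(\Lambda_k)$.

These conditions are linear in the joint distribution. Hence $\mathcal P_n(\Lambda_k)$ is a polytope, and it contains $\mathcal P(\Lambda_k)$. Define $R_n(\varphi)$ and $R_n^*$ by using $\mathcal P_n$ in Definition 2. Then $R(\varphi)\le R_n(\varphi)$, and (1) also holds for $R_n^*$.

For $n=1$, every local distribution may depend on the whole past. This model contains the epistemic extension of [8]. Its likelihood bounds are given by the backward recursion of [2], so they equal those under strong independence.

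A *rule at stage $r$* is a map $\psi$ from $(w_{r+1},\dots,w_m)$ to distributions on $\mathcal D$. Its *risk vector* $x^\psi\in[0,1]^{K\times N}$ records, for each class $k$ and state $i$, the largest expected loss over $n$-adaptive continuations from $s_r=i$. At stage $m$ we have $x^\psi(k,i)=\sum_d\psi(d)L(d,k)$. At stage $r-1$, dynamic programming gives
$$
x^\psi=F_r\big((x^{\psi(w,\cdot)})_w\big),\qquad
F_r\big((y_w)_w\big)(k,i)=\max_{g\in G_r^k(i)}\sum_{w,j}g(w,j)\,y_w(k,j). \tag{3}
$$
The operator $F_r$ is monotone and sublinear, and $x^\psi$ is convex in $\psi$. A classifier is a rule at stage 0, and $R_n(\varphi)=\sum_kx^\varphi(k,1)$.

The algorithm tracks achievable risk vectors on a grid. Let $\eta\in(0,1]$ be the desired accuracy, and let $L_{\min}$ be the least positive loss (the case $L\equiv0$ is trivial). Put
$$
\theta=1/\lceil 4m/\eta\rceil,\qquad \zeta=\eta\,2^{-hm}L_{\min}/(4Km).
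$$
The grid consists of $0$, $1$ and the numbers $2^{-e}(1+j\theta)$, for integers $1\le e\le\lceil\log(1/\zeta)\rceil$ and $0\le j<1/\theta$. Rounding a vector $x$ with entries in $[0,1]$ up to the grid gives a vector at most $(1+\theta)x+\zeta\chi(x)$. Here $\chi(x)$ is the indicator of the positive coordinates of $x$.

1. **Initialization:** Let $X_m$ contain the vector $(L(d,k))_{k,i}$, labelled $d$, for each $d\in\mathcal D$.
2. **Propagation:** For $r=m$ down to $1$, put a grid vector $x$ in $X_{r-1}$ if there are distributions $\sigma_r(\cdot|x,w)$ on $X_r$, one for each word $w$, such that
$$
F_r\Big(\Big(\sum_{y\in X_r}\sigma_r(y|x,w)\,y\Big)_w\Big)\le x. \tag{4}
$$
Store one such family of distributions.
3. **Termination:** Choose $x_0\in X_0$ minimizing $\sum_kx_0(k,1)$. To classify $(w_1,\dots,w_m)$, draw $x_r$ from $\sigma_r(\cdot|x_{r-1},w_r)$ for $r=1,\dots,m$, and output the label of $x_m$.

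**Theorem 1.** *Fix $N$, $M$, $K$ and $V$. The algorithm constructs a classifier $\varphi$ with $R_n(\varphi)\le(1+\eta)R_n^*$. The construction, and the evaluation of $\varphi(\cdot|o)$, take time polynomial in the input size, $2^n$ and $1/\eta$. In particular, for $n=1$ it is a fully polynomial-time approximation scheme.*

*Proof.* The grid has polynomial size, and the dimension $KN$ is fixed. Condition (4) is a linear feasibility problem, with one inequality for each $k$, $i$ and generator of $G_r^k(i)$. The numbers $M^n$ of words and $V^{2Nn}$ of generators are polynomial in $2^n$. Evaluating $\varphi(\cdot|o)$ amounts to multiplying $m$ stochastic matrices. This proves the time bound.

The rule executed from $y\in X_r$ has risk vector at most $y$. This is clear for $r=m$. It passes from $r$ to $r-1$ by convexity of risk vectors, monotonicity of $F_r$, (3) and (4). Hence $R_n(\varphi)\le\sum_kx_0(k,1)$.

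Conversely, we claim that for every rule $\psi$ at stage $r$ there is a vector $y$ in the convex hull of $X_r$, and in $X_r$ itself if $r<m$, with
$$
y\le(1+\theta)^{m-r}\big(x^\psi+(m-r)\,\zeta\,\chi(x^\psi)\big). \tag{5}
$$
For $r=m$ take $y=x^\psi$. Now let $\psi$ be a rule at stage $r-1$. Choose $y_w$ satisfying (5) for each $\psi(w,\cdot)$, and put $z=F_r((y_w)_w)$. For any nonnegative vectors $u_w$ we have $F_r((\chi(u_w))_w)\le\chi(F_r((u_w)_w))$. Monotonicity and sublinearity then give
$$
z\le(1+\theta)^{m-r}\big(x^\psi+(m-r)\,\zeta\,\chi(x^\psi)\big).
$$
In particular $\chi(z)\le\chi(x^\psi)$. Rounding $z$ up yields a member of $X_{r-1}$ that satisfies (5) at stage $r-1$, which proves the claim.

Apply (5) to an optimal classifier. If $R_n^*=0$, it gives $R_n(\varphi)=0$. Otherwise, by (1), there are $n$-adaptive distributions $P_k$ and a sequence $o$ with $f(P_1(o),\dots,P_K(o))>0$. Let $P_k^\circ$ use the kernel $g^\circ$ in every block. By (2), $P_k(o)>0$ implies $P_k^\circ(o)\ge2^{-hm}$. So (1) gives $R_n^*\ge2^{-hm}L_{\min}$, and
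$$
R_n(\varphi)\le(1+\theta)^m(R_n^*+Km\zeta)\le e^{\eta/4}(1+\eta/4)R_n^*\le(1+\eta)R_n^*.\qquad\square
$$

## 6. Strong Independence

We now bound the advantage that nature gains by adapting once per block. The cost per block is only polynomial in $n$ and $b$, although a block has exponentially many possible words.

**Theorem 2.** *For all iHMMs, losses and block lengths,*
$$
R^*\le R_n^*\le\big(4N^{K+1}(h+2)^K\big)^m\,R^*.
$$

*Proof.* The first inequality follows from $\mathcal P\subseteq\mathcal P_n$. For the second, take $n$-adaptive distributions $P_1,\dots,P_K$ attaining the maximum in (1) for $R_n^*$. Each is specified by one kernel for every past, chosen arbitrarily at pasts of probability zero.

Replace every kernel $g$ by $\tilde g=(g+g^\circ)/2$. The resulting distributions satisfy $P_k\le2^m\tilde P_k$. By (2), every entry of every $\tilde g$ is zero or lies in $[2^{-h},1]$.

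For each sequence $o$ and class $k$, choose end states $s_1^k,\dots,s_m^k$ that maximize the joint probability with $o$ under $\tilde P_k$. This joint probability is a product of $m$ kernel entries. Round the $r$th entry down to a number $\gamma_r^k\in\{0,2^{-h},\dots,2^{-1},1\}$. Call the array $(s_r^k,\gamma_r^k)_{r,k}$ the *type* of $o$. There are at most $(N(h+2))^{Km}$ types.

Let $\mathcal S$ be the set of sequences of the type that contributes most to the sum in (1). From now on $s_r^k$ and $\gamma_r^k$ refer to this type. Put $p_k=\prod_r\gamma_r^k$. There are $N^m$ sequences of end states, and rounding loses at most a factor 2 per block. Hence $P_k(o)\le(4N)^mp_k$ for $o\in\mathcal S$, and
$$
R_n^*\le(N(h+2))^{Km}\,(4N)^m\,|\mathcal S|\,f(p_1,\dots,p_K). \tag{6}
$$

Arrange the prefixes of the members of $\mathcal S$ in a tree with one level per block. For each $r$, choose a prefix $u_r$ of $r-1$ words that has the most children. Let $\mathcal C_r$ be the set of words that extend $u_r$ in the tree. Counting leaves gives
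$$
|\mathcal S|\le\prod_{r=1}^m|\mathcal C_r|. \tag{7}
$$

Let $g_r^k\in G_r^k(s_{r-1}^k)$ be the kernel that $\tilde P_k$ uses after the words $u_r$ and the end states $s_1^k,\dots,s_{r-1}^k$. For each $w\in\mathcal C_r$, the prefix $(u_r,w)$ extends to a sequence of the chosen type. Therefore $g_r^k(w,s_r^k)\ge\gamma_r^k$.

The kernel $g_r^k$ is a mixture over selections of local distributions in block $r$. Draw these selections in advance, independently for different blocks. This defines a mixture of compatible HMMs, and hence a distribution $P_k'\in\mathcal P(\Lambda_k)$. For $o=(w_1,\dots,w_m)\in\mathcal C_1\times\dots\times\mathcal C_m$, keeping only the end states $s_1^k,\dots,s_m^k$ gives
$$
P_k'(o)\ge\prod_rg_r^k(w_r,s_r^k)\ge p_k.
$$
By (1) and (7), $R^*\ge|\mathcal S|\,f(p_1,\dots,p_K)$. Together with (6), this proves the theorem. $\square$

**Theorem 3.** *Fix $N$, $M$, $K$ and $V$. There are a constant $c_0$ and a polynomial-time algorithm that, for $T\ge4$ and any iHMMs and loss, evaluates a classifier $\varphi$ with*
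$$
R(\varphi)\le 2^{\,c_0T\log(b\log T)/\log T}\,R^*.
$$
*The factor is $2^{o(T)}$ if $b=T^{o(1)}$, and $2^{O(T\log\log T/\log T)}$ if $b=O(\log T)$.*

*Proof.* Run the algorithm of Section 5 with $n=\lceil\log T\rceil$ and $\eta=1$. Then $R(\varphi)\le R_n(\varphi)\le2R_n^*$. Now apply Theorem 2 with $m=O(T/\log T)$ and $h=O(b\log T)$. $\square$

For fixed homogeneous models, $b$ is constant. Writing $R_T^*$ for the minimax risk at length $T$, the classifier has risk at most $2^{o(T)}R_T^*$. Under a mild condition, which the imprecise Dirichlet model [25] always satisfies, it follows that the classifier is consistent whenever any classifier is.

**Corollary 1.** *Consider two fixed homogeneous iHMMs in which every state has positive upper initial probability, and zero–one loss. If $\inf_TR_T^*=0$, then the risk of the classifier of Theorem 3 decays exponentially in $T$.*

*Proof.* Each initial credal set contains a distribution whose entries are all at least some $\gamma>0$. Choose a length $\ell$ and a classifier $\psi$ for that length with risk at most $\gamma/4$. Given any first state, under any compatible HMM, $\psi$ errs with probability at most $1/4$.

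Apply $\psi$ to consecutive windows of length $\ell$. By homogeneity, its error probability on each window, given the past, is at most $1/4$. By Azuma's inequality, the majority vote has risk at most $2e^{-\lfloor T/\ell\rfloor/8}$. So $R_T^*$ decays exponentially, and so does $2^{o(T)}R_T^*$. $\square$

## 7. Hardness

This section concerns two classes and zero–one loss. A *classification algorithm* receives $\Lambda_1$, $\Lambda_2$ and $o$, and outputs a class, possibly at random. For each pair of models it defines a classifier $\varphi$. The algorithm is not asked to compute or certify any risk.

We use the fact that, under randomized ETH, no randomized algorithm decides 3-colourability of $v$-vertex graphs in time $2^{o(v)}$ [26].

**Theorem 4.** *Consider pairs of non-homogeneous iHMMs with $N=2$, $M=4$, $b=O(\log T)$, precise transitions and positive probabilities, in which each emission set is a singleton or equals*
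$$
C_\varepsilon=\{p:\ p(c)\ge(1-\varepsilon)/4\text{ for all }c\},
$$
*where $\varepsilon$ depends on the instance. There is an absolute constant $c_1$ such that the following hold for any randomized polynomial-time classification algorithm.*

1. *If $R(\varphi)\le1/3$ on all such pairs with $R^*\le2^{-T^{1/4}}$, then* NP = RP.
2. *If $R(\varphi)\le2^{T^{1-\delta}}R^*$ on all such pairs, for a fixed $\delta\in(0,1]$, then* NP = RP.
3. *If $R(\varphi)\le2^{T/(\log T)^{c_1}}R^*$ on all such pairs, then randomized ETH is false.*

The set $C_\varepsilon$ is interval-valued. It has the form that the imprecise Dirichlet model learns from equal counts.

Part 1 also applies to credal classifiers. Unless NP = RP, no efficient one returns the true class alone with probability at least $5/6$ on all those pairs, although the data determine the class almost without error.

The proof builds, from a graph $H$, a precise model and an imprecise one. If $H$ is 3-colourable, a mixture of compatible HMMs imitates the precise model up to terms of order $\varepsilon^3$. Otherwise the models differ at order $\varepsilon^2$.

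### 7.1. Moments

Let $H$ be a nonempty graph with at most $v\ge2$ vertices. Take a Boolean variable for each vertex and each of three colours, and number these variables within $\{1,\dots,U\}$, where $U=3v$. For each vertex, write a clause of three positive literals saying that it has some colour. For each edge and colour, write a clause of two negative literals saying that the endpoints do not both have that colour. The formula is satisfiable exactly when $H$ is 3-colourable.

Assign the clauses to positions $2,\dots,\ell$. A *clause letter* is a pair $a=(t,c)$, standing for the $c$th literal of the clause at position $t$. There is one further letter, the *switch* $\star=(1,1)$. Two letters *conflict* if they stand for complementary literals, in which case their positions differ.

For a word $x\in\{0,1,2,3\}^\ell$ and a letter $a=(t,c)$, let $x_a$ indicate that $x_t=c$. For any real vector $\mu$ indexed by the letters, define
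$$
\Phi(\mu)=\sum_{\{a,a'\}\text{ conflicting}}\mu_a\mu_{a'}+\sum_{t=2}^\ell\mu_\star\Big(1-\sum_{a\text{ at }t}\mu_a\Big)-\mu_\star .
$$
Every monomial of $\Phi$ involves one letter, or two letters at distinct positions. Moreover,
$$
\text{if $H$ is not 3-colourable, then }\Phi(x)\ge0\text{ for every word }x. \tag{8}
$$
This is clear when $x_\star=0$. When $x_\star=1$, either some clause position carries no letter, or two letters of $x$ conflict.

**Lemma 1.** *One can compute in polynomial time a number $\rho>0$ and vectors $\mu^1,\mu^2,\mu^3$, all consisting of rationals with $O(\log v)$ bits, with the following properties. Put*
$$
\Gamma_a=\mu_a^1+\mu_a^2-\mu_a^3,\qquad
\Gamma_{aa'}=\mu_a^1\mu_{a'}^1+\mu_a^2\mu_{a'}^2-\mu_a^3\mu_{a'}^3 .
$$

*(a) $\Phi(\mu^1)+\Phi(\mu^2)-\Phi(\mu^3)=-\rho$.*

*(b) If $H$ is 3-colourable, there is a random word $X$, each of whose nonzero symbols is a letter, with $\mathbb E X_a=\Gamma_a$ and $\mathbb E X_aX_{a'}=\Gamma_{aa'}$ for all letters $a,a'$ at distinct positions.*

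*Proof.* We choose numbers $\kappa_a,p_a,q_a$ and set
$$
\mu_a^1=\kappa_a(1+p_a),\qquad\mu_a^2=\kappa_a(1-q_a),\qquad\mu_a^3=\kappa_a(1+p_a-q_a).
$$
Expanding the products gives
$$
\Gamma_a=\kappa_a,\qquad\Gamma_{aa'}=\kappa_a\kappa_{a'}k_{aa'},\qquad k_{aa'}=1+p_aq_{a'}+q_ap_{a'} .
$$

For a clause letter whose variable has number $i$, take
$$
(p_a,q_a)=\begin{cases}\big(1/(8i^2),\,-1/(4i)\big)&\text{if the literal is positive},\\ (8i,\ 8i^2)&\text{if it is negative}.\end{cases}
$$
For a positive literal of variable $i$ and a negative literal of variable $j$, we get $k_{aa'}=(1-j/i)^2$. For two positive literals, $k_{aa'}\in[15/16,1]$. For two negative literals, $k_{aa'}\in[1,129U^3]$. So $k_{aa'}=0$ for conflicting letters, and $U^{-2}\le k_{aa'}\le129U^3$ for all other pairs of clause letters.

Let $r_a$ be the reciprocal of the size of the clause of $a$. Define
$$
\Omega=48\cdot129\,\ell\,U^5,\qquad \rho=U^{-2}(27U\Omega)^{-2},\qquad \kappa_a=\frac{r_a}{1+\Omega p_a},
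$$
and take $(\kappa_\star,p_\star,q_\star)=(\rho,0,\Omega)$. Then $\Gamma_\star=\rho$ and $\Gamma_{\star a}=\rho r_a$. The expression in (a) is obtained from $\Phi$ by replacing each monomial with the corresponding $\Gamma$. Both sums then vanish, which proves (a).

In the rest of the proof, $a$ and $a'$ range over clause letters, of which there are at most $3\ell$. We have $1/(27U\Omega)\le\kappa_a\le8U^2/\Omega$. Consequently,
$$
\sum_a\kappa_a\le\frac1{258U^3},\qquad\sum_{a'}\Gamma_{aa'}\le\frac{\kappa_a}2,\qquad\rho\le\frac{\kappa_a}2, \tag{9}
$$
and $\Gamma_{aa'}\ge\rho$ unless $a$ and $a'$ conflict.

Suppose that $H$ has a proper colouring, and permute its three colours uniformly at random. Form a word $Y$ that contains the switch and, at each clause position, a uniformly chosen true literal. Then $Y$ has no conflict. Also $\mathbb EY_a=r_a$: this probability is $1/3$ in a vertex clause, and $1/3+1/6=1/2$ in an edge clause.

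Define $X$ as the following mixture.

- With probability $\rho$, take $Y$.
- For each unordered pair $a,a'$ at distinct positions, take the word containing only these two letters with probability $\pi_{aa'}=\Gamma_{aa'}-\rho\,\mathbb EY_aY_{a'}$.
- For each $a$, take the word containing only $a$ with probability $\kappa_a-\rho r_a-\sum_{a'}\pi_{aa'}$.
- With the remaining probability, take the zero word.

Each $\pi_{aa'}$ is nonnegative, since both of its terms vanish for a conflicting pair and $\Gamma_{aa'}\ge\rho$ otherwise. By (9), the single-letter weights are nonnegative. The first three items have total weight at most $\rho+\sum_a\kappa_a\le1$. By construction, $X$ has the required moments, including those that involve the switch. $\square$

### 7.2. Segments

A vector $\mu$ defines a signed distribution $\mu_t$ on $\{0,1,2,3\}$ at each position $t$. It gives mass $\mu_{(t,c)}$ to each letter $(t,c)$, mass zero to the other nonzero symbols, and the remainder of a total mass 1 to the symbol 0. Put
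$$
(W\mu_t)(c)=(1-\varepsilon)/4+\varepsilon\mu_t(c).
$$
For small $\varepsilon$ this is a positive probability distribution. The set $C_\varepsilon$ is the image under $W$ of all probability distributions.

A *segment* is a two-state model of length $\ell$. Its first state is uniform, whatever happened before. At each later step the state flips with probability $\varepsilon^3$. We use two kinds of segment, with the following emissions at position $t$.

| | state 1 | state 2 |
|---|---|---|
| precise segment $\mathsf P(H)$ | $W\mu_t^1$ | $W\mu_t^2$ |
| imprecise segment $\mathsf I(H)$ | any member of $C_\varepsilon$ | $W\mu_t^3$ |

Let $P_H$ be the distribution of the observations of $\mathsf P(H)$.

**Lemma 2.** *There is an integer polynomial $Z=Z(v)\ge\max(100,2\ell)$ such that, for $0<\varepsilon\le1/Z$, all these emissions are positive distributions and the following hold.*

*(a) If $H$ is 3-colourable, some $\tilde P_H\in\mathcal P(\mathsf I(H))$ satisfies $\mathrm{KL}(P_H\|\tilde P_H)\le Z\varepsilon^6$.*

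*(b) If $H$ is not 3-colourable, then for every $J$ some test distinguishes $J$ consecutive copies of $\mathsf P(H)$ from $J$ consecutive copies of $\mathsf I(H)$, with both worst-case error probabilities at most $\exp(-J\varepsilon^4/Z)$.*

*Proof.* We write $O^*(\cdot)$ for bounds that hide a factor polynomial in $v$ and independent of $\varepsilon$. By Lemma 1, the entries of $\mu^1,\mu^2,\mu^3$ and the number $1/\rho$ are $O^*(1)$. Throughout, $\varepsilon$ is below a suitable inverse polynomial in $v$.

(a) Given the state path, the observations are independent, with distributions of the form $W\mu_t$. Their density with respect to the uniform distribution is
$$
D_\mu(o)=\prod_{t=1}^\ell\big(1+\varepsilon(4\mu_t(o_t)-1)\big).
$$
This density lies in $[1/2,2]$. It differs from its second-order Taylor polynomial in $\varepsilon$ by $O^*(\varepsilon^3)$, uniformly in $o$. That polynomial is a linear combination of $1$, the entries $\mu_a$, and the products $\mu_a\mu_{a'}$ at distinct positions. Lemma 1(b) therefore gives
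$$
D_{\mu^1}+D_{\mu^2}-D_{\mu^3}=\mathbb E D_X+O^*(\varepsilon^3). \tag{10}
$$

Let $\tilde P_H$ be the mixture that first draws $X$, and then uses in state 1 at position $t$ the image under $W$ of the point mass at $X_t$. Some flip occurs with probability at most $\ell\varepsilon^3$. So, up to $O^*(\varepsilon^3)$, the density of $P_H$ is $(D_{\mu^1}+D_{\mu^2})/2$, and that of $\tilde P_H$ is $(\mathbb ED_X+D_{\mu^3})/2$. By (10), the two densities differ by $O^*(\varepsilon^3)$. Both are at least $1/2$, so
$$
\mathrm{KL}(P_H\|\tilde P_H)\le\chi^2(P_H\|\tilde P_H)=O^*(\varepsilon^6).
$$

(b) Define
$$
\hat\mu_{(t,c)}(o)=\frac{\mathbb 1[o_t=c]-(1-\varepsilon)/4}{\varepsilon},\qquad\Psi(o)=\Phi(\hat\mu(o)).
$$
Then $|\Psi|=O^*(\varepsilon^{-2})$. Given the state path, the mean of $\Psi$ is $\Phi(\mu)=O^*(1)$, where $\mu$ collects the emission parameters along that path. This holds because each monomial of $\Phi$ involves distinct positions.

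Under $\mathsf P(H)$, the mean of $\Psi$ is thus $(\Phi(\mu^1)+\Phi(\mu^2))/2+O^*(\varepsilon^3)$. Under any HMM compatible with $\mathsf I(H)$, it is $(\Phi(\mu)+\Phi(\mu^3))/2+O^*(\varepsilon^3)$, where $\mu$ comes from probability distributions. Such a $\Phi(\mu)$ is an average of values $\Phi(x)$ over words, so it is nonnegative by (8). By Lemma 1(a), the second mean exceeds the first by at least $\rho/2-O^*(\varepsilon^3)\ge\rho/4$.

Under a compatible HMM, different segments are independent. Compare the average of $\Psi$ over the $J$ segments with its mean under $\mathsf P(H)$ plus $\rho/8$. Hoeffding's inequality bounds both error probabilities by $\exp(-J\varepsilon^4/O^*(1))$. The bounds extend to mixtures by linearity.

It remains to choose $Z$ larger than all the hidden polynomials. $\square$

### 7.3. Reduction

*Proof of Theorem 4.* Let $H_1$ and $H_2$ have at most $v$ vertices. Put $\varepsilon=Z^{-8}$, and let $J\ge Z^{46}$ be chosen below. Using powers for concatenation, define
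$$
\Lambda_1=\mathsf I(H_1)^J\,\mathsf P(H_2)^J,\qquad
\Lambda_2=\mathsf P(H_1)^J\,\mathsf I(H_2)^J .
$$
These models have the form stated in the theorem, and $J\le T\le JZ$.

We sample $o$ from the distribution $P$ of the precise HMM $\mathsf P(H_1)^J\mathsf P(H_2)^J$, and run the classification algorithm on $(\Lambda_1,\Lambda_2,o)$. Sampling can be done in time polynomial in $T$, with negligible error. We claim that if exactly one of the graphs is 3-colourable, the algorithm returns its index with probability at least $0.59$.

By symmetry, suppose that $H_1$ is colourable and $H_2$ is not. Lemma 2(b), applied to the second part of the sequence, gives
$$
R^*\le2e^{-\beta},\qquad\beta=JZ^{-33}.
$$
By Lemma 2(a), the product distribution $P'=\tilde P_{H_1}^{\,J}\times P_{H_2}^{\,J}$ belongs to $\mathcal P(\Lambda_1)$ and satisfies
$$
\mathrm{KL}(P\|P')\le\Delta,\qquad\Delta=JZ^{-47}.
$$
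Let $e$ and $e'$ be the probabilities that the algorithm outputs 2 under $P$ and $P'$, respectively. Then $e'\le R(\varphi)$, and we must show that $e\le0.41$.

For part 1, take $J=Z^{46}$. Then $\beta=Z^{13}$ and $T^{1/4}\le Z^{12}$, so $R^*\le2^{-T^{1/4}}$ and $e'\le1/3$. Since $\Delta\le1/100$, Pinsker's inequality gives $e\le1/3+\sqrt{\Delta/2}<0.41$.

For part 2, take $J=Z^{\lceil46/\delta\rceil}$, so that $T^\delta\ge2Z^{34}$. For part 3, take $J=Z^{46}2^{\lceil\sqrt v\rceil}$, and let $c_1$ satisfy $v^{c_1/2}\ge2Z^{34}$ for all $v\ge2$. In both cases the approximation factor is at most $2^{T/(2Z^{34})}$, which is at most $\exp(\beta/2)$. Hence
$$
e'\le2\exp(-\beta/2)\le\exp(-\beta/4).
$$
The data processing inequality gives $\Delta\ge e\ln(1/e')-\ln2$. Therefore
$$
e\le4(\Delta+\ln2)/\beta\le4Z^{-14}+4Z^{-13}<0.41 .
$$
This proves the claim. Repetition and a majority vote reduce the failure probability to $2^{-v}/(4v^2)$.

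We now decide 3-colourability by self-reduction. While the current graph has two nonadjacent vertices, let $H_1$ be obtained by joining them and $H_2$ by identifying them. The current graph is 3-colourable exactly when at least one of $H_1,H_2$ is. Continue with the graph that the procedure above selects.

Each step reduces the number of nonadjacent pairs, so a complete graph is reached within $v^2$ steps. Accept if it has at most three vertices. A graph that is not 3-colourable is never accepted, and a 3-colourable graph is accepted with probability at least $3/4$.

The running time is polynomial in parts 1 and 2, which gives NP = RP. In part 3 it is $2^{O(\sqrt v)}$, which contradicts randomized ETH. $\square$

## 8. Long Sequences

Corollary 1 gives a classifier that succeeds whenever the models can be told apart. We now show that one cannot decide whether they can.

Let $\Lambda_{\rm die}$ be the homogeneous one-state iHMM on the symbols $\{0,1,2\}$ in which each symbol has probability in $[1/4,1/2]$. The imprecise Dirichlet model with $s=1$ learns this model from one occurrence of each symbol.

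We reduce from the following undecidable problem. Given a rational row vector $\alpha$, square matrices $G_1,G_2$ and a column vector $\omega$, decide whether
$$
g(w)=\alpha G_{w_1}\cdots G_{w_{|w|}}\omega
$$
is nonnegative for every nonempty $w\in\{1,2\}^*$. Strict-threshold emptiness of two-letter probabilistic automata [27, 28] is a special case, obtained by letting $g(w)$ be the threshold minus the acceptance probability.

**Theorem 5.** *From an instance of this problem one can compute a stationary HMM $\lambda$ with positive rational probabilities such that, for the classes $\Lambda_{\rm die}$ and $\lambda$ with zero–one loss:*

*(a) if $g\ge0$ on all nonempty words, then $R_T^*=1$ for every $T$;*

*(b) otherwise, $R_T^*$ decays exponentially.*

*Hence it is undecidable whether $R_T^*\to0$.*

*Proof.* Let the matrices have dimension $d$, and put $G=G_1+G_2$. For a small rational $\tau>0$, define
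$$
h'=\tau(I-\tau G)^{-1}\omega,\qquad z=1-\tau\alpha Gh',\qquad
\mathbf h=\binom1{h'},\qquad\mathbf u=\binom z{\tau\omega}.
$$
With the row vector $\mathbf e=(1,0,\dots,0)$, set
$$
S_0=\mathbf u\mathbf e,\qquad S_a=\tau\begin{pmatrix}0&\alpha G_a\\0&G_a\end{pmatrix}\quad(a=1,2).
$$
Direct multiplication gives $(S_0+S_1+S_2)\mathbf h=\mathbf h$. Write $S_x$ for the product of these matrices along a word $x$. Then $\nu(x)=\mathbf eS_x\mathbf h$ is a signed distribution of total mass one on $\{0,1,2\}^T$.

For $w\in\{1,2\}^*$ put $c(w)=\mathbf eS_w\mathbf u$. This equals $z$ if $w$ is empty, and $\tau^{|w|+1}g(w)$ otherwise. We have $\mathbf h=\mathbf u+(S_1+S_2)\mathbf h$. If $\|S_1\|_\infty+\|S_2\|_\infty<1$, it follows that $\mathbf h=\sum_{w\in\{1,2\}^*}S_w\mathbf u$. Hence, for words $w^1,\dots,w^j,w$ over $\{1,2\}$,
$$
\nu(w^10\cdots w^j0\,w)=c(w^1)\cdots c(w^j)\sum_{w'\in\{1,2\}^*}c(ww'). \tag{11}
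$$

We next show that a noisy version of $\nu$ is the distribution of an HMM. Define the channels
$$
W'(y|x)=\tfrac16+\tfrac12\mathbb 1[y=x],\qquad W(o|x)=\tfrac14+\tfrac14\mathbb 1[o=x].
$$
The channel $W$ is $W'$ applied twice, and the distributions $W(\cdot|x)$ are the extreme points of the credal set of the die.

Let $F_0$ be the invertible $(d+1)\times(d+1)$ matrix whose first row is the uniform distribution $\pi$, and whose other rows are the differences of consecutive unit vectors. Put $F=F_0+(\mathbf h-\mathbf e^\top)\pi$. Then $\mathbf eF=\pi$ and $F\mathbf 1=\mathbf h$. Define
$$
E_y=\sum_xW'(y|x)\,F^{-1}S_xF .
$$
As $\tau\to0$, we have $z\to1$, $F\to F_0$, $F^{-1}\mathbf u\to\mathbf 1$ and $E_y\to W'(y|0)\,\mathbf 1\pi$. By repeatedly halving $\tau$ we can thus find a value for which the inverses exist, the norm condition holds, $z>0$, every $E_y$ is entrywise positive, and $F^{-1}\mathbf u\ge\mathbf 1/2$. The matrix $\sum_yE_y$ is stochastic, since it fixes $\mathbf 1$.

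The HMM $\lambda$ has the pairs $(j,y)$ as states. It starts in $(j,y)$ with probability $(\pi E_y)(j)$. It moves from any state $(i,y')$ to $(j,y)$ with probability $E_y(i,j)$. In state $(j,y)$ it emits according to $W'(\cdot|y)$. All these probabilities are positive, and
$$
P_\lambda(o)=\sum_x\nu(x)\prod_tW(o_t|x_t). \tag{12}
$$

If $g\ge0$ on all nonempty words, then $\nu\ge0$ by (11). So (12) expresses $P_\lambda$ as a mixture of HMMs compatible with $\Lambda_{\rm die}$. The two error probabilities of any classifier then sum to at least one, which proves (a).

Otherwise, fix a nonempty $w$ with $g(w)<0$, and let $x^*=0w0$. On a window of length $|x^*|$, define
$$
\Psi(o)=\prod_t\big(4\cdot\mathbb 1[o_t=x^*_t]-1\big).
$$
Under any HMM compatible with $\Lambda_{\rm die}$, the mean of $\Psi$ given the past is nonnegative, because every symbol has probability at least $1/4$.

Now consider $\lambda$. We have $\sum_oW(o|x)(4\cdot\mathbb 1[o=c]-1)=\mathbb 1[x=c]$ for every symbol $c$. So, given the past and a state $(i,y')$ just before the window, the mean of $\Psi$ is
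$$
(F^{-1}S_{x^*}\mathbf h)(i)=c(w)\,(F^{-1}\mathbf u)(i)\le c(w)/2<0 .
$$
For the first window, average this over $i$ with weights $\pi$. Compare the average of $\Psi$ over consecutive windows with $c(w)/4$. By Azuma's inequality, both error probabilities decay exponentially, which proves (b). $\square$

## 9. Conclusion

We have determined how far reliability and efficiency can be combined in classification with iHMMs of fixed dimensions. Under strong independence, and with probabilities of subpolynomial bit length, a polynomial-time classifier attains the minimax error exponent for every loss. Under randomized ETH, its approximation factor cannot be improved beyond the power of a logarithm in the exponent, already with two hidden states.

The two-state lower bound is specific to strong independence. Letting parameters react to the past leaves the likelihood bounds unchanged, yet admits a fully polynomial-time approximation scheme. The choice between these interpretations, which is invisible to likelihood computations, thus decides whether minimax classification is tractable.

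Our algorithms run in polynomial time of high degree, and we make no claim about their practical performance. The lower bound uses non-homogeneous models and four symbols. The finite-length complexity for homogeneous models and for binary observations remains open, as does the case of the epistemic extension itself.
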